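# Soft spins and the basins of steepest-descent recall in the Sherrington–Kirkpatrick spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spin glass relaxing by steepest descent has been proposed as an associative memory, with the suggestion that almost all of its metastable states have extensive basins. We find the exact asymptotic recall curve of the Gaussian Sherrington–Kirkpatrick model under $o(N)$ random errors, and show that the suggestion is false. For almost all metastable states, recall breaks down at order $\sqrt{N/\log N}$ errors, along a curve given by a boundary-crossing probability for a Poisson process. We then reweight the states so that their density of small local fields vanishes as $\lambda^\theta$. For $\theta<1$ the threshold is of order $(N/\log N)^{(1+\theta)/2}$, while zero-temperature Metropolis dynamics fails on a single error. At the marginal exponent $\theta=1$, steepest descent corrects $o(N/\log\log N)$ random errors. For $\theta>1$, every single-flip descent rule has extensive basins. Each statement holds for exponentially many states of a typical sample. We do not determine the basins of states selected by a quench.

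## I. Introduction

An associative memory stores patterns as local energy minima and retrieves them by relaxing a corrupted cue [1]. The Sherrington–Kirkpatrick (SK) spin glass [2] has about $e^{0.1992N}$ local minima [3,4], but these were long regarded as too fragile to be memories.

Marsh *et al.* [5] challenged that view. They showed that spin ensembles in a confocal cavity relax by steepest descent (SD), which always makes the flip that releases the most energy. In their SK simulations, SD corrected about $0.0135N$ random errors, whereas zero-temperature Metropolis–Hastings (0TMH) dynamics corrected essentially none. They sampled minima by quenching random configurations, and suggested that extensive basins may belong to almost all metastable states. Recall in a small cavity spin glass has since been observed [6].

The closest rigorous work concerns *gapped* states, in which nearly every flip costs an energy of order one. Their existence was studied by moment methods in Refs. [7,8], and they trap low-temperature Glauber dynamics [9]. Such states are exponentially atypical. A typical state has of order $\sqrt N$ spins so soft that one error can destabilize them.

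Stability arguments in the physics literature predict that ground states and quenched states instead have a linear pseudogap in their local fields [10–12]. In particular, Eastham *et al.* [11] argued that soft spins make typical states dynamically inaccessible. Here we determine how soft spins limit recall.

The main results are:

1. For almost all metastable states, the SD recall probability follows an explicit curve on the scale $\sqrt{N/\log N}$. It tends to zero for any larger number of errors that is $o(N)$. This disproves the suggestion of Ref. [5].
2. In ensembles with pseudogap exponent $0\le\theta<1$, the scale becomes $(N/\log N)^{(1+\theta)/2}$, again with an explicit curve. Under 0TMH these states are repellers.
3. In the ensemble with a linear pseudogap, SD corrects $o(N/\log\log N)$ random errors. With a steeper pseudogap, basins are extensive under any descent rule.

Section II states the theorems. Section III describes the couplings seen from a metastable state. Section IV proves the main tool, a comparison inequality for the field on one spin along a whole SD trajectory. Section V derives the recall laws, and Sec. VI discusses what remains open. The appendices pass from disorder averages to typical samples.

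## II. Recall in the SK spin glass

Let $J$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. For $s\in\{\pm1\}^N$, the energy and the local fields are

$$H(s)=-\sum_{i<l}J_{il}s_is_l,\qquad \lambda_i(s)=s_i\sum_lJ_{il}s_l .$$

A state is *metastable* if every $\lambda_i\ge0$. A *descent* flips spins with $\lambda_i<0$, one at a time, until none remain. SD chooses the most negative field, and 0TMH chooses uniformly among the negative ones.

For a metastable state $\sigma$, flip a uniformly random set of $d$ spins. The *recall probability* $R_\sigma(d)$ is the probability that SD then returns exactly to $\sigma$.

To control the number of soft spins, fix $\theta\ge0$ and $a>0$, and put

$$w(\lambda)=\min\{1,(\lambda/a)^\theta\}\,\mathbf 1_{\lambda>0},\qquad W(\sigma)=\prod_iw(\lambda_i(\sigma)),\qquad Z=\sum_\sigma W(\sigma).$$

A property holds for *almost all states* of this ensemble if the exceptions carry a fraction of $Z$ that tends to zero in probability over $J$. For $\theta=0$, all metastable states have equal weight.

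Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set $\psi(y)=\int w(\lambda)\phi(\lambda-y)\,d\lambda$, and let $y_*$ attain the maximum in

$$\Sigma=\log2+\max_y\,[\log\psi(y)-y^2/2].$$

The local fields have limiting density $w(\lambda)\phi(\lambda-y_*)/\psi(y_*)$. Define $f$ so that the mass below $t$ is asymptotic to $ft^{1+\theta}$ as $t\to0$. For $\theta=0$, we have $f=y_*\approx0.5061$ and $\Sigma=\Sigma_0\approx0.1992$. For every $\theta$, $\Sigma\to\Sigma_0$ as $a\to0$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a rate-one Poisson process on $(0,\infty)$. For $\theta<1$, define

$$b=2\sqrt{\frac{(1-\theta)\log N}{N}},\qquad d_*=\frac1{fb^{1+\theta}},\qquad \mathcal R_\theta(x)=P\big(\Gamma_k>x\,k^{(1+\theta)/2}\ \text{ for all }k\ge1\big).$$

The function $\mathcal R_\theta$ decreases continuously from $\mathcal R_\theta(0)=1$ to $\mathcal R_\theta(\infty)=0$.

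**Theorem 1 (typical states).** Suppose that $d=o(N)$ and $2y_*d\sqrt{(\log N)/N}\to x\in[0,\infty]$, where $y_*\approx0.5061$. Then almost all metastable states satisfy

$$R_\sigma(d)=P\big(\Gamma_k>x\sqrt k\ \text{ for all }k\ge1\big)+o(1).$$

Reference [5] measures a basin by the point where recall drops below 95%. The limiting curve crosses this level at $d\approx0.05\sqrt{N/\log N}$, so typical basins are not extensive. Theorem 1 is contained in the case $\theta=0$ of the following result.

**Theorem 2 (recall regimes).** There is an $a_0>0$ such that, for fixed $0<a\le a_0$ and $\theta\ge0$, $N^{-1}\log Z\to\Sigma$ in probability and the following hold for almost all states of the ensemble.

1. If $\theta<1$, and a given sequence $d=o(N)$ has $d/d_*\to x\in[0,\infty]$, then $R_\sigma(d)=\mathcal R_\theta(x)+o(1)$.
2. If $\theta<1$, then from every initial state other than $\sigma$, 0TMH ends at $\sigma$ with probability at most $N^{-c}$.
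3. If $\theta=1$, and a given sequence has $d=o(N/\log\log N)$, then $R_\sigma(d)=1-o(1)$.
4. If $\theta>1$, every descent starting within Hamming distance $cN$ of $\sigma$ ends at $\sigma$.

Here $c>0$ depends only on $\theta$ and $a$.

Since $W\le1$, each conclusion holds for at least $e^{(\Sigma-o(1))N}$ states. Taking $\theta$ close to $1$ and $a$ small separates the two dynamics.

**Corollary.** Fix $0<\epsilon<1$. With probability tending to one, at least $e^{(\Sigma_0-\epsilon)N}$ metastable states are recovered by SD from $\lfloor N^{1-\epsilon}\rfloor$ random errors with probability $1-o(1)$, and by 0TMH from any single error with probability $o(1)$.

Below, $c,C$ are positive constants independent of $N$, and "w.h.p." means with probability tending to one. We use standard Gaussian inequalities [13].

## III. The landscape around a metastable state

### A. The planted ensemble

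The gauge transformation $J_{il}\mapsto J_{il}\sigma_i\sigma_l$ sends $\sigma$ to the all-plus state $\mathbf1$. Write $E_0$ for the original Gaussian expectation, and let $\mathbb P$ be the law of $J$ reweighted by $W(\mathbf1)/E_0W(\mathbf1)$. The appendices prove the following.

**Lemma 1.** For $a\le a_0$, the ratio $Z/E_0Z$ is bounded away from zero in probability.

By gauge symmetry, the expected weight of the states violating a property is $E_0Z$ times the $\mathbb P$-probability that $\mathbf1$ violates it. By Lemma 1 and Markov's inequality, it therefore suffices to prove each conclusion w.h.p. under $\mathbb P$. This is the planting principle [14].

Under $E_0$, the vector $\lambda=J\mathbf1$ has covariance $v^2I+\mathbf{11}^T/N$, where $v^2=1-2/N$. It is thus a vector of independent Gaussians plus a common shift $y\sim\mathcal N(0,1/N)$. Laplace's method gives $E_0Z\asymp e^{N\Sigma}$, and $y\to y_*$ under $\mathbb P$. With Lemma 1 and Markov's inequality, this proves the claim about $\log Z$.

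Given $y$, the planted fields are i.i.d., with density proportional to $w(\lambda)\phi((\lambda-y)/v)$. For $y$ near $y_*$, their distribution function is comparable to $t^{1+\theta}$ on $[0,1]$.

Given $\lambda$, Gaussian conditioning yields

$$J_{il}=G_{il}+u_i+u_l\quad(i\ne l),\qquad (N-2)u_i+\sum_lu_l=\lambda_i-(G\mathbf1)_i. \tag{1}$$

Here $G$ is an SK matrix independent of $\lambda$, and $\|u\|_2\le C/\sqrt N$ w.h.p.

Write $J(i,S)=\sum_{l\in S}J_{il}$ and $J(U,S)=\sum_{i\in U}J(i,S)$. Throughout, $k=|S|$. Equation (1), the usual bound on $\|G\|$, and union bounds show that w.h.p.

$$\|J\|\le C_0,\qquad \max|J_{il}|\le C\sqrt{\frac{\log N}N},\qquad |J(S,S)|\le Ck\sqrt{\frac{k\log(eN/k)}N}\quad\text{for all }S. \tag{2}$$

### B. Energy released by a flip

Identify a configuration with its set $S$ of minus spins, and put $\Lambda(S)=\sum_{i\in S}\lambda_i$. Half its energy above $\mathbf1$, and the field it exerts on spin $i$, are

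$$\mathcal E(S)=\Lambda(S)-J(S,S),\qquad h_i(S)=\lambda_i-2J(i,S).$$

Flipping $i$ lowers $\mathcal E$ by its *gain* $\gamma_i(S)$, which is $h_i(S)$ for $i\in S$ and $-h_i(S)$ otherwise. SD takes the largest gain, $\gamma(S)$. Averaging over $i\in S$, and using $\|J\|\le C_0$, we obtain

$$\gamma(S)\ge\frac{\Lambda(S)-2J(S,S)}k,\qquad \mathcal E(S)\le C\sqrt{kN}. \tag{3}$$

Once $\mathcal E<0$, recall is impossible.

For $\theta<1$, soft spins offer large gains at *every* nearby configuration. Define

$$g(k)=2\sqrt{(1-\theta)k\log(N/k)/N},$$

so that $g(1)=b$.

**Lemma 2.** Let $\theta<1$ and $0<\delta<1$. There is a $c>0$ such that, w.h.p., for every $S$ with $1\le k\le cN$, at least $k(N/k)^c$ spins outside $S$ have gain at least $(1-\delta)g(k)$.

*Proof.* By Chernoff's bound, w.h.p. all the sets $A_k=\{i:\lambda_i\le\sqrt{k/N}\}$ satisfy $|A_k|\ge c'k(N/k)^{(1-\theta)/2}$.

Fix $\lambda$ and $S$. The variables $G(i,S)$, $i\in A_k\setminus S$, are independent $\mathcal N(0,k/N)$. If $k/N$ is small, each exceeds $(1-\delta/2)g(k)/2$ with probability at least $(k/N)^{(1-\delta/2)(1-\theta)/2}$. The expected number that do so is

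$$\mu\ge c''k(N/k)^{\delta(1-\theta)/4}.$$

The actual number is below $\mu/2$ with probability at most $e^{-\mu/8}$. Summed over the at most $(eN/k)^k$ sets and over $k\le cN$, this tends to zero.

By (1), $J(i,S)-G(i,S)=ku_i+\sum_{l\in S}u_l$. The bound on $\|u\|_2$ makes this $O(\sqrt{k/N})$ for all but $k$ indices $i$. Both this correction and $\lambda_i$ are negligible compared with $\delta g(k)$ when $c$ is small. ∎

## IV. The field on one spin during steepest descent

The trajectory depends on every coupling, so the field $J(j,S)$ along it is not simply Gaussian. We control it by finding perturbations of $J$ that leave the trajectory exactly unchanged.

By permutation symmetry, we may fix the error set $S_0$, of size $d=o(N)$. Call an initial stretch of the SD path *regular* if each of its configurations is nonempty and satisfies

$$\mathcal E(S)\ge0,\qquad \gamma(S)\ge c_0\Big(\frac{\mathcal E(S)}k+\sqrt{\frac kN}\Big), \tag{4}$$

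where $c_0>0$ is a small fixed constant. If $\|J\|\le C_0$, a regular stretch has two properties:

- **(a)** All its sizes are at most $k_{\max}=Cd^{1/3}N^{2/3}=o(N)$.
- **(b)** For each power of two $n\le k_{\max}$, at most $Cn\log(N/n)$ of its configurations have size in $[n/2,4n]$.

For (a), climbing from size $k/2\ge d$ to size $k$ releases at least $ck^{3/2}/\sqrt N$, and only $C\sqrt{dN}$ is available. For (b), each step in the stated range multiplies $\mathcal E+n^{3/2}/\sqrt N$ by at most $1-c/n$. This quantity never increases, and it is at most $C\sqrt{nN}$ at the first such step.

When $\theta<1$, Lemma 2 gives $\gamma\ge g(k)/2$, and (2)–(3) give $\gamma\ge\mathcal E/k-Cg(k)$, for $k\le cN$. Together they imply the second inequality in (4). Hence, w.h.p., **for $\theta<1$ the path is regular until it reaches $\emptyset$ or $\mathcal E$ becomes negative.**

Let $z(k)$ be a deterministic nonincreasing function with $z(2k_{\max})\to\infty$. Let $s_j=\pm1$ be the initial value of spin $j$. We say that $j$ is *kicked* if its first flip is made from a configuration $S$ of a regular stretch, with

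$$2s_jJ(j,S)\ge z(k)\sqrt{k/N}. \tag{5}$$

The left side is $\gamma_j-\lambda_j$ for an error, and $\gamma_j+\lambda_j$ for any other spin.

**Lemma 3.** For all large $N$, every $j$, and every $\eta\in(0,\infty]$,

$$\mathbb P\big(j\text{ is kicked},\ \lambda_j\le\eta,\ \|J\|\le C_0\big)\le C\min(\eta,1)^{1+\theta}\,\mathcal Q,\qquad \mathcal Q=\sum_{n}\log(N/n)\,e^{-cz(2n)^2}.$$

The sum runs over powers of two $n\le k_{\max}$. The constants do not depend on $z$.

*Proof.* Run SD with $j$ frozen, until it halts or first violates (a) or (b). This path agrees with true SD until the first flip of $j$.

Fix a possible stopped path $\mathcal T$. Let $U$ be the set of spins other than $j$ that are minus somewhere along it. Let $B$ contain the remaining spins other than $j$. By (a) and (b), $r=|B|=N-o(N)$. Define

$$\Omega(J)=\mathbf1\{\text{the stopped path is }\mathcal T\}\prod_{i\ne j}w(\lambda_i).$$

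Suppose a perturbation of $J$ leaves the fields $h_l$, $l\in U$, unchanged along $\mathcal T$. Suppose also that it lowers neither the fields $h_m$, $m\in B$, along $\mathcal T$, nor any $\lambda_i$ with $i\ne j$. Then it cannot decrease $\Omega$, because it only makes unused flips less favorable and $w$ is nondecreasing. The following symmetric matrices are such perturbations.

- $Y$ has entry $1/(r-1)$ on each pair in $B$. It raises each $h_m$ and $\lambda_m$ by one.
- $X^l$, for $l\in U$, is $Y/r$ plus the entry $-s_j$ at $(j,l)$ and the entries $1/r$ at $(l,m)$, $m\in B$. It changes $h_l$ by $-s_j^2+1=0$, and $\lambda_l$ by $1-s_j\ge0$. It changes each $h_m$ and $\lambda_m$ by $0$ or $2/r$.
- $V_x$, for real $x$, is $|x|Y/r$ plus the entries $x/r$ at $(j,m)$, $m\in B$. It changes each $h_m$ and $\lambda_m$ by $(|x|\pm x)/r\ge0$, and it changes $\lambda_j$ by $x$.

Let $\mathcal K$ be the event that (5) holds at some nonempty configuration of $\mathcal T$ preceding any violation of (a) or (b). Write $\langle J,X\rangle=\sum_{i<l}J_{il}X_{il}$.

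*Step 1: the cost of softness.* Suppose that $\|J\|\le C_0$, $|x|\le1$ and $xJ(j,B)\le0$. The Gaussian density at $J$, divided by that at $J+V_x$, is

$$\exp\big(N\langle J,V_x\rangle+N\langle V_x,V_x\rangle/2\big)\le C,$$

since $|\langle J,Y\rangle|\le C$ and $\langle V_x,V_x\rangle\le2/r$. The shift does not affect $\mathcal K$.

For $\eta<1/4$, split according to the sign of $J(j,B)$, and use the shifts $|x|=2\eta,4\eta,\ldots\le1$ of the opposite sign. Their images of $\{0\le\lambda_j\le\eta\}$ are disjoint. Since $w(\lambda_j)\le C\eta^\theta$ on this set,

$$E_0\big[\Omega\,w(\lambda_j);\,\mathcal K,\lambda_j\le\eta,\|J\|\le C_0\big]\le C\min(\eta,1)^{1+\theta}E_0\big[\Omega;\,\mathcal K,\|J\|\le C_0+1\big]. \tag{6}$$

For $\eta\ge1/4$, (6) is immediate.

*Step 2: comparison with an independent field.* Put $\xi_l=\langle J,X^l\rangle$ and $\xi(S)=\sum_{l\in S\setminus\{j\}}\xi_l$. If $\|J\|\le C_0+1$, then

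$$\xi(S)=-s_jJ(j,S)+O(\sqrt{k/N}).$$

In that case $\mathcal K$ implies the event $\mathcal K'$ that $\xi(S)\le-\frac13z(k)\sqrt{k/N}$ at one of the same configurations.

Decompose $J=J^\perp+\sum_lx_lX^l$, with $J^\perp$ orthogonal to every $X^l$. Under $E_0$, $J^\perp$ is independent of $(x,\xi)$, and $\operatorname{Cov}(x_l,\xi_{l'})=\delta_{ll'}/N$. Given $J^\perp$, the function $\Omega$ is nondecreasing in each $x_l$, while $\mathbf1_{\mathcal K'}$ is nonincreasing in each $\xi_l$.

As in Pitt's inequality [15], Gaussian interpolation writes the covariance of these two functions, after smoothing, as an average of $N^{-1}\sum_l\partial_{x_l}\Omega\,\partial_{\xi_l}\mathbf1_{\mathcal K'}$. Each term is nonpositive. Therefore

$$E_0[\Omega;\mathcal K']\le E_0[\Omega]\;E_0[\mathbf1_{\mathcal K'}]. \tag{7}$$

*Step 3: a maximal inequality along a fixed path.* Let $n$ be a power of two. By (b), the times with size in $[n,2n)$ can be covered by $C\log(N/n)$ intervals of $\lceil n/2\rceil$ consecutive times.

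The Gram matrix of the $X^l$ is at most $2I$. On each interval, $\xi(S)$ therefore has variance at most $8n/N$, and its increment over $m$ steps has variance at most $2m/N$. Sudakov–Fernique comparison with a random walk bounds the expected maximum of $-\xi$ by $C\sqrt{n/N}$. Gaussian concentration then bounds the probability of a crossing in that interval by $e^{-cz(2n)^2}$. Thus $E_0[\mathbf1_{\mathcal K'}]\le C\mathcal Q$.

Finally, combine (6) and (7), and sum over $\mathcal T$. We have

$$\sum_{\mathcal T}E_0\Omega=E_0\prod_{i\ne j}w(\lambda_i)\le CE_0W(\mathbf1),$$

because nondecreasing functions of the positively correlated Gaussian fields $\lambda_i$ are positively correlated. ∎

## V. Recall regimes

### A. Failure above the threshold

Let $\theta<1$, and take $z(k)=\frac12\sqrt{(1-\theta)\log(N/k)}$. The right side of (5) is then $g(k)/4$, and

$$\mathcal Q\le C\sum_{n\le k_{\max}}\log(N/n)\,(n/N)^c\to0,$$

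where $n$ again runs over powers of two.

Fix $M$, and set $\eta=(M/d)^{1/(1+\theta)}$. Suppose an error with $\lambda_j\le\eta$ first flips from a regular stretch, with gain $\gamma\ge2\eta$. It is kicked, since $\gamma-\lambda_j\ge\gamma/2\ge g(k)/4$. Summing Lemma 3 over the $d$ errors gives probability at most $CM\mathcal Q+o(1)$. We have proved:

**(W)** W.h.p., no error with $\lambda_j\le\eta$ makes its first flip with gain at least $2\eta$ while $\mathcal E\ge0$.

If $d/d_*\to\infty$, then $\eta=o(b)$, while every step of a regular stretch has gain at least $b/2$. Such an error is therefore never corrected while recall remains possible. One exists with probability at least $1-e^{-cM}-o(1)$. Letting $M\to\infty$ proves part 1 of Theorem 2 for $x=\infty$.

### B. The recall curve

Now let $\theta<1$ and $d/d_*\to x<\infty$. Order the fields of the errors as $\lambda_{(1)}<\cdots<\lambda_{(d)}$, and let $D_k$ be the set of the $k$ softest errors.

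*Step 1: SD stays inside $S_0$ until boundedly many errors remain.* Daniels' identity [16] states that the order statistics of $d$ independent uniform variables satisfy $U_{(k)}\ge\delta k/d$ for all $k$ with probability $1-\delta$. Hence, with probability at least $1-\delta-o(1)$,

$$\lambda_{(k)}\ge c\,(\delta k/d)^{1/(1+\theta)}\quad\text{for all }k\le d. \tag{8}$$

Fix a large $L$. Since $1/(1+\theta)>1/2$, Eqs. (2), (3) and (8) give a constant $K$ such that every $S\subseteq S_0$ with $k\ge K$ has $\mathcal E(S)>0$ and

$$\gamma(S)\ge c'(\delta k/d)^{1/(1+\theta)}\ge L\sqrt{k(\log N)/N}. \tag{9}$$

A first exit from $S_0$ at such a set is a kick with $z=L\sqrt{\log N}$. For large $L$, Lemma 3 with $\eta=\infty$ excludes this for all spins at once. So SD neither leaves $S_0$ nor halts before its size falls below $K$.

If $x=0$, we can take $K=1$, and recall succeeds. From now on $0<x<\infty$. Then, jointly for finitely many $k$,

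$$\lambda_{(k)}/b\ \Rightarrow\ (\Gamma_k/x)^{1/(1+\theta)}. \tag{10}$$

*Step 2: SD visits $D_{K_1}$, for any fixed $K_1\ge K$.* Choose $M$ so that $\lambda_{(K_1)}\le\eta$ with probability at least $1-\delta$. Here $\eta=O(b)$. Choose a constant $K_2>K_1$ so that (9) gives $\gamma\ge2\eta$ whenever $k\ge K_2$. By (W), the first set of size $K_2$ on the path contains $D_{K_1}$.

Consider a subsequent set with $D_{K_1}\subsetneq S\subseteq S_0$ and $k\le K_2$. By (2), $|h_i(S)-\lambda_i|\le CK_2b$ for all $i$. Fix a sufficiently large constant $L'$. There are two cases.

- Some member of $S$ has $\lambda_i>L'b$. Its gain exceeds that of every spin outside $S$ and of every member of $D_{K_1}$.
- No member does. The number of errors with fields at most $L'b$ is bounded in probability, and by (1) their mutual couplings are $o(b)$. Removing a member has gain $\lambda_i+o(b)$. Adding a spin of $S_0$ has gain at most $o(b)$, and Step 1 excludes other additions. By (10), SD w.h.p. removes the member with the largest field.

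In both cases SD removes a member of $S\setminus D_{K_1}$. It therefore reaches $D_{K_1}$ with probability at least $1-2\delta-o(1)$.

*Step 3: the last errors.* The sets $D_k$ depend only on $\lambda$ and $S_0$. We may thus study SD from them without conditioning on the earlier path.

Fix $k\le K_1$ and a small $\epsilon>0$. Starting from $D_k$, add the outside spin of largest gain, and repeat $k$ times in all. We claim that, w.h.p., $D_k$ and all the resulting sets $S$ satisfy

$$2\Big(\sum_{l\in S}J_{il}^2\Big)^{1/2}\le(1+\epsilon)b+\epsilon\lambda_i\qquad\text{for all }i\notin S. \tag{11}$$

To see this, reveal $\lambda$ and then the rows of the members of $S$, one at a time. Each new member is determined by what has been revealed. The unrevealed block is Gaussian, conditioned only on its row sums. W.h.p. these sums are all at most $\log N$ in absolute value, and we stop if they are not. By (1), each newly revealed entry has conditional variance at most $1/N$ and mean $O((\log N)/N)$.

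It follows that $\exp[\frac12(1-\epsilon)N\sum_{l\in S}J_{il}^2]$ has bounded expectation on the event that $i\notin S$ and we have not stopped. Given $\lambda$, a union bound limits the probability that (11) fails before stopping to

$$CN^{-(1-\epsilon)(1+\epsilon)^2(1-\theta)/2}\sum_ie^{-c_\epsilon N\lambda_i^2}.$$

The sum is of order $N^{(1-\theta)/2}$, and $(1-\epsilon)(1+\epsilon)^2>1$. This proves (11).

By (10), outside an event whose limiting probability vanishes with $\epsilon$, each ratio $\lambda_{(k)}/(b\sqrt k)$, $k\le K_1$, differs from one by more than $4\epsilon$.

If the ratio exceeds one, (11) bounds every outside gain at $D_k$ by $(1+\epsilon)b\sqrt k$. SD then moves to $D_{k-1}$.

Suppose instead that the ratio is below one. At any of the sets just constructed, of size $n\in[k,2k]$, Lemma 2 supplies an outside gain of at least $(1-2\epsilon)b\sqrt n$. Comparison with (11) shows that the best outside spin has $\lambda_i=O(\epsilon b)$ and nearly saturates the Cauchy–Schwarz inequality. Hence

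$$2J_{il}/b=n^{-1/2}+O(\sqrt\epsilon)>0\qquad\text{for every }l\in S.$$

Adding this spin lowers the gain of every existing member, and its own gain becomes negative. All removal gains therefore stay below $(1-4\epsilon)b\sqrt k+o(b)$, and SD makes all $k$ additions. They release at least

$$(1-2\epsilon)bk^{3/2}>k\lambda_{(k)}+o(b)\ge\mathcal E(D_k).$$

Thus $\mathcal E$ becomes negative, and recall fails.

*Step 4: conclusion.* Letting $\epsilon\to0$, we see that, up to probability $2\delta+o(1)$, recall succeeds exactly when $\lambda_{(k)}>b\sqrt k$ for all $k\le K_1$. Use (10), then let $K_1\to\infty$ and $\delta\to0$. This gives $\mathbb ER_{\mathbf1}(d)\to\mathcal R_\theta(x)$.

Two independent cues share only $o(d)$ spins, so their softest fields converge to independent Poisson processes. The same criterion gives $\mathbb ER_{\mathbf1}(d)^2\to\mathcal R_\theta(x)^2$. Chebyshev's inequality completes part 1. ∎

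### C. Metropolis dynamics

Let $\theta<1$. By Lemma 2, a 0TMH step at size $k$ reduces the size with probability at most $(k/N)^c$. Choose $n=\lfloor c'N\rfloor$ so that this bound applies and is at most $1/4$ for $1\le k\le n$. Then $3^{-k}$ is a supermartingale in this range.

Each visit to size $n$ releases at least $N^{-1/2}$ with probability at least $1/N$. The total range of the energy is $O(N)$, so the expected number of such visits is $O(N^{5/2})$. From size $n$, the chance of reaching size $1$ before size $n+1$ is at most $3^{1-n}$.

The chance of ever reaching size $1$ from size $2$ is therefore at most $1/3+o(1)$. From any start, the expected number of visits to size $1$ is at most two. Each leads to $\emptyset$ with probability at most $N^{-c}$. Decreasing $c$ proves part 2. ∎

### D. The linear pseudogap

Let $\theta=1$. We first show that, for any $L_N\to\infty$, w.h.p.

$$\Lambda(S)\ge L_Nk\sqrt{k/N}\quad\Longrightarrow\quad|J(S,S)|\le\Lambda(S)/4. \tag{12}$$

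Given $y$ near $y_*$, we have $\mathbb Ee^{-\lambda_i/t}\le Ct^2$. The expected number of $k$-sets with $\Lambda\le kt$ is therefore at most $(CNt^2/k)^k$. For each of them, $|G(S,S)|>kt/16$ has probability at most $2e^{-cNt^2}$.

Put $t=L\sqrt{k/N}$, and sum $2(CL^2e^{-cL^2})^k$ over $k\ge1$ and powers of two $L\ge L_N$. The sum tends to zero. The correction in (1) is $O(k\sqrt{k/N})$, so (12) follows.

Now let $d=o(N/\log\log N)$. Apply (8) with $\delta\to0$ slowly. This gives a deterministic $\rho\ge1/\log N$, with $\rho\log\log N\to0$, such that w.h.p. at most $\rho Nt^2$ errors have field at most $t$, for every $t$.

Use Lemma 3 with $z=1/(7\sqrt\rho)$. Then

$$\mathcal Q\le C(\log N)^2e^{-c/\rho}=o\big((\log N)^{-2}\big).$$

The probability that $\|J\|\le C_0$ and more than $\rho Nt^2$ kicked spins have field at most $t$ is at most $C\mathcal Q/\rho$. W.h.p. all fields lie in $[1/N,\log N]$, so a union bound over $O(\log N)$ dyadic values of $t$ suffices.

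Let $A$ consist of the errors and the kicked spins. We conclude that, w.h.p.,

$$\#\{i\in A:\lambda_i\le t\}\le5\rho Nt^2\qquad\text{for all }t.$$

Every nonempty $S\subseteq A$ then has $\Lambda(S)\ge\frac23k^{3/2}/\sqrt{5\rho N}$. By (3) and (12), it satisfies (4) and

$$\gamma(S)\ge\Lambda(S)/(2k)\ge z\sqrt{k/N}.$$

By induction, the path stays regular and inside $A$, since the first flip of any spin outside $S_0$ is a kick. It can halt only at $\emptyset$. This proves part 3. ∎

### E. Steeper pseudogaps

Let $\theta>1$, and fix $1/(1+\theta)<\alpha<1/2$. The $k$th smallest of all $N$ fields is below $t$ with probability at most $(CNt^{1+\theta}/k)^k$. Summing over $k$ shows that w.h.p. it exceeds $c(k/N)^\alpha$ for every $k$. By (2), there is a $c_1>0$ such that

$$\Lambda(S)\ge c'k(k/N)^\alpha\ge4|J(S,S)|\qquad\text{for }1\le k\le c_1N.$$

By (3), none of these sets is metastable. Moreover, $\mathcal E\ge c_2N$ at size $\lfloor c_1N\rfloor$. A cue with at most $c_3N$ errors has $\mathcal E\le C\sqrt{c_3}\,N$, which is below this barrier for small $c_3$. Every descent from it ends at $\emptyset$. This proves part 4, by the barrier argument familiar for gapped states [9]. ∎

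## VI. Discussion

Steepest descent does turn exponentially many states that Metropolis dynamics cannot recall into memories. Its reach is set by the last few errors. When $k$ remain, the hardest has a field of order $(k/d)^{1/(1+\theta)}$, while soft spins offer a competing gain $b\sqrt k$. For $\theta<1$, losing this competition once is fatal.

These results do not contradict the simulations of Ref. [5]. A quench is expected to select states with a linear pseudogap [11,12], and simulations could hardly distinguish $N/\log\log N$ from $N$. Part 3 of Theorem 2 thus offers an explanation of the data, while Theorem 1 shows that they do not describe typical states.

Two questions remain. We have not proved that quenched states behave like the $\theta=1$ ensemble. Nor have we proved that the factor $\log\log N$ is necessary there. It arises because a very soft spin can be kicked at each of about $\log N$ scales, as in the law of the iterated logarithm. This suggests, without proving, that a linear pseudogap need not give strictly extensive basins.

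## Appendix A: Correlation of the number of states

Let $J'$ be an SK matrix with entrywise correlation $\varrho$ with $J$. Put $\beta=-(\log\psi)''(y_*)$, so that the limiting field density has variance $1-\beta\in(0,1]$. We prove that, for small $a$ and for $\varrho\le1$ near $1$,

$$\frac{E_0[Z(J)Z(J')]}{(E_0Z)^2}\to\mathcal C(\varrho)=\frac{e^{-2\varrho y_*^2}}{\sqrt{(1-\varrho^2\beta^2)(1-2t(\varrho))}}, \tag{A1}$$

where

$$t(\varrho)=\varrho y_*^2+\varrho^2\Big(\frac{\beta^2}2-\beta y_*^2\Big)+\frac{\varrho y_*^2(1-\varrho\beta)^2}{1+\varrho\beta}<\frac12 .$$

Only the analyticity of $\mathcal C$ at $\varrho=1$ will be used.

*Reduction to a two-dimensional integral.* Consider the fields $\lambda$ of $\mathbf1$ in $J$, and the fields $\lambda'$ of a state $\tau$ in $J'$. Let $q=N^{-1}\sum_i\tau_i$, and let $K(q)=E_0[WW']$ be the expected product of their weights. The left side of (A1) is the average of $K(q)/(E_0W)^2$ over uniform $\tau$. The overlap has rate function

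$$I(q)=\sum_{n\ge1}\frac{q^{2n}}{2n(2n-1)}.$$

Since $K\le E_0W$, $E_0W\ge e^{-N/2}$ for small $a$, and $I(0.95)>0.57$, we may restrict to $|q|\le0.95$.

The vectors $\lambda^\pm=(\lambda\pm\lambda')/2$ are independent, with covariances

$$\tfrac12\operatorname{diag}(v^2\pm c_i)+\frac{\mathbf{11}^T\pm\varrho\,\tau\tau^T}{2N},\qquad c_i=\varrho(\tau_iq-2/N).$$

Represent the low-rank term of $\lambda^+$ by shifts $y_1+\tau_iy_2$, where $y_1\sim\mathcal N(0,1/(2N))$ and $y_2\sim\mathcal N(0,\varrho/(2N))$ are independent. Since $W\le1$, shifts outside a large fixed box contribute negligibly.

Let $\Psi(y;c)=E[w(y+z)w(y+z')]$, where $z,z'$ are centered Gaussians with variance $v^2$ and covariance $c$. If the low-rank term of $\lambda^-$ were absent, the conditional expectation of $WW'$ given the shifts would be $\prod_i\Psi(y_1+\tau_iy_2;c_i)$.

That term changes only the law of the two sums of $\lambda^-$ over the blocks $\{\tau_i=\pm1\}$. Normalize these sums to a vector $\zeta$ that is standard Gaussian when the term is absent. Let $p_N$ be the density of $\zeta$ when that product law is reweighted by $WW'$. The true conditional expectation is the product above times $E\,\Xi(\zeta)$, where

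$$\Xi(\zeta)=\frac{p_N(\zeta)}{\phi(\zeta_1)\phi(\zeta_2)}$$

and $\zeta$ has its true Gaussian law.

The function $\Xi$ is even, by exchange of $\lambda$ and $\lambda'$. It is log-concave by Prékopa's theorem, because $w$ is. Thus $\Xi\le2\pi p_N(0)$. Under $p_N$, the coordinates are independent normalized sums of i.i.d. symmetric log-concave variables, with variances bounded below by compactness. A log-concave density on the line is at most the reciprocal of its standard deviation, so $\Xi\le C$.

As $q\to0$ and $(y_1,y_2)\to(y_*,0)$, the central limit theorem and log-concavity make $p_N$ converge locally uniformly to the $\mathcal N(0,(1-\beta)I)$ density. The eigenvalues of the true covariance of $\zeta$ tend to $2$ and $1-\varrho$. Hence

$$E\,\Xi(\zeta)\to[(1+\beta)(1-\varrho\beta)]^{-1/2}. \tag{A2}$$

*Laplace asymptotics.* With $v=1$, define

$$\Theta(q)=\max_{y_1,y_2}\Big[-y_1^2-\frac{y_2^2}\varrho+\sum_\pm\frac{1\pm q}2\log\Psi(y_1\pm y_2;\pm\varrho q)\Big].$$

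The objective is smooth and strongly concave. The $O(1/N)$ corrections to its parameters change the integral by a bounded factor. Therefore

$$K(q)/(E_0W)^2\le Ce^{N(\Theta(q)-\Theta(0))}.$$

Appendix B proves, for $\theta=0$ and $\varrho=1$, that

$$\Theta(q)-\Theta(0)\le I(q)-q^2/2000. \tag{A3}$$

The function $\Theta$ is even. On $|q|\le0.95$, its second derivative depends continuously on $q$, on $\varrho$, and on $w$ in Gaussian $L^2$. Since $\mathbf1_{\lambda\ge a}\le w\le\mathbf1_{\lambda\ge0}$, (A3) persists with $4000$ in place of $2000$ for all $\theta$, for small $a$, and for $\varrho$ near $1$. This gives dominated convergence on the scale $q=x/\sqrt N$.

With $\ell=\log\psi$, Mehler's expansion gives

$$\log\Psi(y;c)=2\ell+c\,\ell'^2+\tfrac12c^2(\ell''^2+2\ell''\ell'^2)+O(c^3).$$

Since $\ell'(y_*)=y_*$, maximization yields $\Theta(q)-\Theta(0)=t(\varrho)q^2+o(q^2)$. The term $-2\varrho/N$ in $c_i$ contributes $e^{-2\varrho y_*^2}$. Relative to $(E_0W)^2$, the Gaussian determinants contribute $[(1+\beta)/(1+\varrho\beta)]^{1/2}$. Together with (A2),

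$$K(x/\sqrt N)/(E_0W)^2\to e^{-2\varrho y_*^2}(1-\varrho^2\beta^2)^{-1/2}e^{t(\varrho)x^2}.$$

Averaging over a standard normal $x$ gives (A1).

## Appendix B: Proof of the overlap inequality

Related second-moment conditions are checked by computer in Refs. [7,8]. We verify (A3) directly.

Take $\theta=0$ and $\varrho=1$. Write $y=y_*$, so that $y=\phi(y)/\Phi(y)$ and $0.256<y^2<0.2562$. Mehler's expansion reads

$$M(q):=\frac{\Psi(y;q)}{\Phi(y)^2}=1+\sum_{n\ge1}m_nq^n,$$

with $m_n\ge0$, $m_1=y^2$, $m_2=y^4/2$ and $\sum_nm_n=1/\Phi(y)-1<0.443$.

The maximization defining $\Theta$ separates in the variables $y_1\pm y_2$. Each part is $1$-strongly concave, so its maximum exceeds its value at $y$ by at most half its squared derivative there. Thus

$$\Theta(q)-\Theta(0)\le\sum_\pm\frac{1\pm q}2\log M(\pm q)+\frac{y^2}2\sum_\pm(X(\pm q)-1)^2, \tag{B1}$$

where

$$X(q)=\frac{(1+q)\,\Phi(y\kappa_q)}{\Phi(y)M(q)},\qquad \kappa_q=\sqrt{\frac{1-q}{1+q}}.$$

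Let $0\le q<1$ and $s=q^2$. By Jensen's inequality, the first sum in (B1) is at most

$$\log\Big(1+\sum_nm_ns^{\lceil n/2\rceil}\Big)\le\log(1+0.29s+0.155s^2).$$

For the second sum, note that $1+y^2q\le M(q)\le1+q$. Concavity of $\Phi$ on $[0,\infty)$ and $1-q\le\kappa_q\le1$ give $1-q/2\le\Phi(y\kappa_q)/\Phi(y)\le1$. Hence $|X(q)-1|\le0.744q$.

Similarly, $1-q/2\le M(-q)\le1$, where the upper bound is Slepian's inequality. Also $1\le\Phi(y\kappa_{-q})/\Phi(y)\le\kappa_{-q}$. Hence $|X(-q)-1|\le q$.

The last term of (B1) is therefore at most $0.1995s$. Finally,

$$\exp\Big(0.3s+\frac{s^2}{12}+\frac{s^3}{30}\Big)\ge1+0.3s+0.128s^2+\frac{s^3}{30}\ge1+0.29s+0.155s^2,$$

because $0.01-0.027s+s^2/30$ has negative discriminant. Since $I(q)\ge s/2+s^2/12+s^3/30$, (A3) follows.

## Appendix C: From the second moment to typical samples

A bounded second moment gives a lower bound on $Z/E_0Z$ only with positive probability. Analyticity raises this probability to one.

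Let $\tilde J$ be an independent copy of $J$, and consider the stationary process on the circle

$$Y_N(\alpha)=Z(J\cos\alpha+\tilde J\sin\alpha)/E_0Z.$$

By (A1), $E[Y_N(0)Y_N(\alpha)]\to\mathcal C(\cos\alpha)$ near $\alpha=0$. Continuity of the limit at zero makes the spectral measures $n\mapsto E|\hat Y_N(n)|^2$ tight. The processes $Y_N$ are therefore tight in $L^2$ of the circle. Pass to a subsequence on which both converge, and call the limiting process $Y$.

A finite measure whose Fourier transform is analytic near zero has exponential tails [17]. Fatou's lemma then gives $E|\hat Y(n)|^2\le Ce^{-c|n|}$. Almost surely, $Y$ is real analytic, so it either vanishes identically or has finitely many zeros. Let $p=P(Y\equiv0)$.

Put $\chi_\delta(x)=(1-x/\delta)_+$. By stationarity, we may average the following expectations over rotations of the circle, which gives

$$\lim_{\delta\to0}\lim_NE\,\chi_\delta(Y_N(0))=p=\lim_{\delta\to0}\lim_NE\big[\chi_\delta(Y_N(0))\,\chi_\delta(Y_N(\pi/2))\big].$$

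The variables $Y_N(0)$ and $Y_N(\pi/2)$ are independent, so $p=p^2$. The bounded second moment preserves the mean $EY_N=1$ in the limit, so $p<1$. Thus $p=0$. Every subsequence has a further subsequence of this kind, and Lemma 1 follows. ∎
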